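\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{notation}{Notation}
\newtheorem*{disc}{Discussion}

\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\supp}{supp}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Extremes of Information Combining\\ for Arbitrary Check Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Phi$ be the entropy or the Bhattacharyya functional, and let a polynomial $\rho$ act on binary memoryless symmetric channels by check node convolution. Boczkowski proved that the erasure channel maximizes $\Phi(\rho(a))$ at fixed $\Phi(a)$ when $\rho$ is convex over the range of the channel moments, and asked about the minimizer. We remove the convexity assumption. For any nonlinear $\rho$, every maximizer mixes at most one binary symmetric channel (BSC) per interval of concavity with, possibly, the perfect and the useless channel. The description is sharp for every pattern of convexity and concavity. It shows that the BSC is the unique minimizer when $\rho$ is nonlinear and convex. We also characterize the joint range of $\Phi$ over any finite set of check powers. As an application, a numerically based claim about the area functional of regular LDPC codes is proved above an explicit entropy and disproved at small entropy.
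\end{abstract}

\section{Setting}
Bounds on information combining control the output of a node in an iterative decoder when only a few numbers are known about its inputs. This paper is about the check node convolution $\boxtimes$ of binary memoryless symmetric (BMS) channels. The expressions we optimize involve several powers $a^{\boxtimes i}$ of one channel, with coefficients of either sign. For background on densities and low-density parity-check (LDPC) codes, see \cite{mct}.

\subsection{Notations}
A BMS channel is a mixture of channels BSC$(\epsilon)$, $0\le\epsilon\le\frac12$. We use the coordinate $x=(1-2\epsilon)^2$, so that a \emph{channel} $a$ is a probability measure on $[0,1]$. The point masses $\delta_x$ are the BSCs, $\delta_1$ is the perfect channel and $\delta_0$ is the useless one. The binary erasure channels (BEC) are the measures carried by $\{0,1\}$. The channel $a\boxtimes a'$ is the law of the product of independent samples of $a$ and $a'$.

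The error probability, the entropy and the Bhattacharyya functional are
\begin{align*}
E(a)&=\int \tfrac{1-\sqrt x}{2}\dd a(x),\\
H(a)&=\int h_2\big(\tfrac{1-\sqrt x}{2}\big)\dd a(x),\\
B(a)&=\int\sqrt{1-x}\dd a(x),
\end{align*}
where $h_2$ is the binary entropy function in bits. Throughout, $\Phi$ is either $H$ or $B$. For a real polynomial $\rho=\sum_{i\ge1}c_iX^i$, always taken without constant term, we set
\[
\Phi(\rho(a))=\sum_i c_i\,\Phi(a^{\boxtimes i}).
\]
Given $\phi_0\in(0,1)$, the point $x_0\in(0,1)$ is defined by $\Phi(\delta_{x_0})=\phi_0$.

\subsection{Motivation}
The problem under study is
\begin{equation}\label{P}
\text{OPT }\ \Phi(\rho(a))\qquad\text{s.t. }\ \Phi(a)=\phi_0 .
\end{equation}
When all $c_i\ge0$, the classical bounds \cite{land,ssz05,mct} show that the BEC is a maximizer and the BSC is a minimizer. Coefficients of both signs occur in the area threshold \cite{kru} and in the potential functional \cite{kymp} of LDPC ensembles. For such polynomials, the best result we know of is the main proposition of Boczkowski.

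\begin{thm}[\cite{bocz}]\label{prev}
If $\rho$ is convex on $[0,x_0]$, the BEC is a maximizer in \eqref{P}.
\end{thm}

The same paper poses the minimization as an open question, with the BSC as the suspected answer in most cases. Its motivating example is the area functional of the $(d_l,d_r)$-regular ensemble,
\begin{align}\label{area}
\mathcal A(a)={}&-H(a)+(d_l-1)H(a^{\boxtimes(d_r-1)})\notag\\
&-\big(d_l-1-\tfrac{d_l}{d_r}\big)H(a^{\boxtimes d_r}).
\end{align}
For $d_r>d_l\ge3$ the corresponding polynomial has an inflection point in $(0,1)$, so Theorem~\ref{prev} does not cover small entropies. On numerical evidence, \cite{bocz} claims that for the degrees $(3,6)$ and $(5,10)$ the BSC minimizes $\mathcal A$ and the BEC maximizes it at every entropy.

A second line of work adds a constraint. Sutskover, Shamai and Ziv \cite{ssz07} fix the error probability as well as the entropy. Jiang, Ashikhmin, Koetter and Singer \cite{jaks} fix a moment of the soft bit, and bring the theory of moment problems into information combining. These constraints are linear in the channel. When the objective is linear too, Carath\'eodory's theorem gives optimizers with few mass points. That argument does not apply to \eqref{P}, whose objective is in general neither convex nor concave in $a$. Nor does it apply to constraints on $\Phi(a^{\boxtimes j})$ with $j\ge2$. We treat both situations.

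\section{Results}\label{results}
\begin{notation}
Let $\deg\rho\ge2$. Cut $[0,x_0]$ at the points of $(0,x_0)$ where $\rho''$ changes sign. On the resulting \emph{pieces}, $\rho$ is alternately convex and concave. This alternating list, read from left to right, is the \emph{pattern} of $\rho$.
\end{notation}

\begin{thm}\label{main}
Let $0<\phi_0<1$, and let $\rho$ have degree at least $2$ and $r$ concave pieces. Every maximizer in \eqref{P} has the form
\begin{equation}\label{form}
a=p_0\delta_0+p_1\delta_1+\sum_{i=1}^{r}q_i\delta_{y_i},
\end{equation}
with nonnegative weights and $y_i\in[0,1]$, where
\begin{itemize}
\item $p_1=0$ if the leftmost piece is concave,
\item $p_0=0$ if the rightmost piece is concave.
\end{itemize}
The same holds for minimizers, with ``concave'' replaced by ``convex''.
\end{thm}

The case of a single piece contains Theorem~\ref{prev} and answers the question of \cite{bocz} under the same hypothesis.

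\begin{cor}\label{convex}
If $\deg\rho\ge2$ and $\rho$ is convex on $[0,x_0]$, then in \eqref{P} the BEC is the only maximizer and the BSC is the only minimizer.
\end{cor}

No term of \eqref{form} can be dropped, whatever the pattern.

\begin{thm}\label{sharp}
Fix $\Phi$, $\phi_0\in(0,1)$ and any finite alternating pattern. There is a polynomial $\rho$ with this pattern such that, in every maximizer \eqref{form}, the $y_i$ are distinct points of $(0,1)$ and every weight that Theorem~\ref{main} does not set to zero is positive.
\end{thm}

For several constraints it is convenient to count mass points as in the theory of Tchebycheff systems \cite{ks}. Our count is twice the one used there.

\begin{defn}[index]
The index $\ind(a)\in\{1,2,\dots,\infty\}$ is the number of points of $\supp a$, where points of $(0,1)$ are counted twice and the points $0$ and $1$ once.
\end{defn}

The nontrivial BSCs and BECs have index $2$. A channel of index $3$ is a nontrivial BSC mixed with one of $\delta_0$, $\delta_1$. Theorem~\ref{main} will follow from the case $m=1$ of the next statement.

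\begin{thm}\label{index}
Let $m\ge1$, $0<\phi_0<1$ and $\deg\rho>m$. Suppose that $\rho^{(m+1)}$ changes sign $k$ times on $(0,x_0)$. Let $a$ solve
\begin{align*}
\text{MAX }\ &\Phi(\rho(a))\\
\text{s.t. }\ &\Phi(a)=\phi_0,\quad \Phi(a^{\boxtimes j})=\phi_j\ \ (2\le j\le m).
\end{align*}
Then $\ind(a)\le m+k+1$. If equality holds, then $1\in\supp a$ if and only if $(-1)^{m+1}\rho^{(m+1)}$ is positive immediately to the right of $0$.
\end{thm}

The last theorem identifies the two channels that replace the BEC and the BSC when $m$ arbitrary check powers are prescribed.

\begin{thm}\label{range}
Let $d_1<\dots<d_m$ be positive integers, $m\ge1$, and suppose that
\[
\M=\{a:\ \Phi(a^{\boxtimes d_j})=\psi_j,\ 1\le j\le m\}
\]
is not empty.
\begin{itemize}
\item[(i)] If $\M$ contains a channel of index at most $m$, it contains no other channel.
\item[(ii)] Otherwise $\M$ contains exactly two channels of index $m+1$. One of them, $a_+$, has mass at $1$, and the other, $a_-$, does not. Let $d$ be a positive integer different from all $d_j$, and let $s=\#\{j:d_j<d\}$. The values of $\Phi(a^{\boxtimes d})$ on $\M$ fill a nondegenerate closed interval. For odd $s$, the only maximizer is $a_+$ and the only minimizer is $a_-$. For even $s$ the roles are exchanged.
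\item[(iii)] In case (ii), suppose $d_j=j$ for all $j$ and put $\phi_0=\psi_1$. If $\deg\rho>m$ and $(-1)^{m+1}\rho^{(m+1)}\ge0$ on $[0,x_0]$, then $a_+$ is the only maximizer and $a_-$ the only minimizer of $\Phi(\rho(a))$ on $\M$.
\end{itemize}
\end{thm}

\begin{disc}
If $\rho$ has $k$ inflection points in $(0,x_0)$, the feasible channels of the form \eqref{form} depend on $k$ parameters, whatever the degree of $\rho$. For $k\ge1$ we do not give the optimal parameters in closed form.

Applied one coordinate at a time, Theorem~\ref{range} describes the exact set of vectors $(\Phi(a^{\boxtimes d_1}),\dots,\Phi(a^{\boxtimes d_m}))$. It is modeled on the Markov--Krein theorem on principal representations \cite{ks}, which concerns linear functionals of a measure.

Several tools below are borrowed. The expansion \eqref{expand} is taken from \cite{bocz}, and moment methods appear earlier in \cite{jaks}. Bounding a support by counting the zeros of an optimality condition is familiar from capacity problems \cite{dyps}. Comparing integrals through sign changes of distribution functions goes back to Karlin and Novikoff \cite{kn}. What allows us to handle the nonlinearity is that the moments of a channel decrease. Because of this, sign changes of a polynomial control sign changes in the \emph{coefficients} of the optimality condition.
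\end{disc}

\section{Proofs}
\subsection{Preliminary observations}
We have $1-\Phi(\delta_x)=C(x):=\sum_{n\ge1}\alpha_nx^n$ on $[0,1]$, with
\[
\alpha_n=\frac1{2n(2n-1)\ln2}\quad\text{or}\quad
\alpha_n=\frac{\binom{2n}{n}}{(2n-1)4^n}
\]
for $H$ and $B$ respectively. In both cases $\alpha_n>0$ and $\sum_n\alpha_n=1$. For a continuous function $P$ on $[0,1]$ put
\[
\gamma_{a,n}=\int x^n\dd a(x),\qquad F_P(a)=\sum_{n\ge1}\alpha_nP(\gamma_{a,n}).
\]
The moments $\gamma_{a,n}$ multiply under $\boxtimes$, so
\begin{equation}\label{expand}
\Phi(\rho(a))=\rho(1)-F_\rho(a).
\end{equation}
Thus maximizing $\Phi(\rho(a))$ means minimizing $F_\rho$. The set of channels is weakly compact and each $F_P$ is continuous on it. All our problems therefore have optimizers when they are feasible.

The moments determine $a$ and are nonincreasing in $n$. They are constant for a BEC. For every other channel they are positive and strictly decreasing. If $\Phi(a)=\phi_0$, Jensen's inequality gives $C(\gamma_{a,1})\le\int C\dd a=C(x_0)$, so all moments lie in $[0,x_0]$.

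We use Descartes' rule of signs in the following form \cite[Part~V]{ps}. A nonzero real power series converging on $(-1,1)$ has at most as many zeros in $(0,1)$, counted with multiplicity, as its coefficient sequence has sign changes. For a polynomial, the same bound holds on $(0,\infty)$. A \emph{block} of a sequence is a maximal run of terms of one sign, after zero terms are deleted.

\begin{lem}\label{count}
Let $G(x)=b_0+\sum_{n\ge1}b_nx^n$ with $\sum|b_n|<\infty$. Suppose that $(b_n)_{n\ge1}$ has $\ell$ blocks, $1\le\ell<\infty$, that $G\ge0$ on $[0,1]$, and that $G=0$ on $\supp a$. Then $\ind(a)\le\ell$. If equality holds, then $1\in\supp a$ if and only if the last block is negative.
\end{lem}
\begin{proof}
By Descartes' rule, $G'$ has at most $\ell-1$ zeros in $(0,1)$. It vanishes at every support point in $(0,1)$, so the support is finite. By Rolle's theorem it also vanishes strictly between consecutive support points. This gives $\ind(a)-1$ distinct zeros, whence $\ind(a)\le\ell$.

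Suppose that equality holds, so that $G'$ has no further zero in $(0,1)$. If the first block is negative, $G$ strictly decreases near $0$. Then $G(0)>0$ and $0\notin\supp a$. If the first block is positive, $G$ strictly increases near $0$. If $z=\min\supp a$ were positive, $G$ would then have a local maximum in $(0,z)$, giving a further zero of $G'$. So $0\in\supp a$ exactly when the first block is positive.

For even $\ell=\ind(a)$, the support contains both endpoints or neither, and the first and last blocks have opposite signs. For odd $\ell$, it contains exactly one endpoint, and these blocks have the same sign. The claim follows in both cases.
\end{proof}

Put $\sigma(a)=-1$ if $1\in\supp a$, and $\sigma(a)=1$ otherwise. The next lemma is a standard construction \cite{ks}, adapted to our series.

\begin{lem}\label{cert}
Let $\ind(a)=I<\infty$. Let $J_1,\dots,J_I$ be nonempty sets of positive integers, each lying entirely to the left of the next. There is a function
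\[
G(x)=b_0+\sum_{j=1}^I b_j\sum_{n\in J_j}\alpha_nx^n
\]
that is nonnegative on $[0,1]$, vanishes there exactly on $\supp a$, and has $\operatorname{sign}b_j=\sigma(a)(-1)^{I-j}$ for $1\le j\le I$.
\end{lem}
\begin{proof}
Require $G=0$ on $\supp a$ and $G'=0$ on $\supp a\cap(0,1)$. These are $I$ homogeneous linear conditions on $I+1$ unknowns. Take a nonzero solution; it is not constant.

As above, $G'$ has at least $I-1$ distinct zeros in $(0,1)$. By Descartes' rule, $b_1,\dots,b_I$ are nonzero and alternate in sign, these zeros are simple, and there are no others. An additional zero of $G$ in $[0,1]$ would produce an $I$-th zero of $G'$, so there is none. At its interior zeros $G''\ne0$, so $G$ does not change sign. Normalize it so that $G\ge0$. Lemma~\ref{count} then gives the sign of $b_I$.
\end{proof}

We also need a multiplier rule. Let $\Psi=(\Psi_1,\dots,\Psi_M)$, where each coordinate is either $F_P$ for a polynomial $P$, or $1-2E$. Fix a channel $a$. Let $g:[0,1]\to\mathbb R^M$ have the corresponding coordinates
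\begin{equation}\label{var}
g_P(x)=\sum_{n\ge1}\alpha_nP'(\gamma_{a,n})(x^n-\gamma_{a,n})
\end{equation}
or $\sqrt x-(1-2E(a))$. The map $g$ is continuous and $\int g\dd a=0$. By Taylor's formula, uniformly over channels $\nu$,
\begin{equation}\label{taylor}
\Psi((1-t)a+t\nu)=\Psi(a)+t\int g\dd\nu+O(t^2).
\end{equation}
The set $K=\{\int g\dd\nu:\nu\text{ a channel}\}$ is convex and contains $0$ and $g([0,1])$. Note also that if $\lambda\cdot g\ge0$ on $[0,1]$, then $\lambda\cdot g$ vanishes on $\supp a$.

\begin{lem}\label{mult}
(i) If $v$ is interior to $K$, then for all small $t>0$ every point of some neighborhood of $\Psi(a)+tv$ is the image under $\Psi$ of a channel with support $[0,1]$.

(ii) If $a$ minimizes $\Psi_1$ among channels with the same values of $\Psi_2,\dots,\Psi_M$, there is $\lambda\neq0$ with $\lambda_1\ge0$ and $\lambda\cdot g\ge0$ on $[0,1]$.
\end{lem}
\begin{proof}
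(i) Choose a simplex $\Delta$ with vertices $\int g\dd\nu_i$, $0\le i\le M$, having $v$ in its interior. After mixing each $\nu_i$ with a little Lebesgue measure, we may assume that the $\nu_i$ have full support. For $z\in\Delta$, let $\nu_z$ be their mixture with the barycentric coordinates of $z$ as weights. By \eqref{taylor},
\[
\Psi((1-t)a+t\nu_z)=\Psi(a)+t\,(z+\xi_t(z)),
\]
where $\xi_t$ is continuous and uniformly $O(t)$. For small $t$ and $w$ near $v$, the map $z\mapsto w-\xi_t(z)$ sends $\Delta$ into itself. A Brouwer fixed point gives a channel of full support with image $\Psi(a)+tw$.

(ii) If $K$ has empty interior, it lies in a hyperplane through $0$. Take a normal vector with $\lambda_1\ge0$. Otherwise, by (i), the interior of $K$ misses the ray $\{(-u,0,\dots,0):u>0\}$. Separation gives $\lambda\ne0$ and $\mu$ with $\lambda\cdot z\ge\mu\ge-u\lambda_1$ for all $z\in K$ and $u>0$. Letting $u\to\infty$ and $u\to0$ shows that $\lambda_1\ge0$ and $\mu\ge0$.
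\end{proof}

\subsection{Proof of \ref{index}}
Suppose first that $a$ is a BEC. Then $\ind(a)=2\le m+k+1$, with equality only for $m=1$ and $k=0$. In that case we must check that $\rho$ is convex on $[0,x_0]$. If not, it is strictly concave there, and Jensen's inequality gives
\[
F_\rho(\delta_{x_0})=\sum_n\alpha_n\rho(x_0^n)<\rho(1-\phi_0)=F_\rho(a).
\]
This contradicts the optimality of $a$.

Now let $a$ be any other maximizer, so that $x_0\ge\gamma_{a,1}>\gamma_{a,2}>\dots>0$. Apply Lemma~\ref{mult}(ii) to $(F_\rho,F_X,\dots,F_{X^m})$. We obtain
\[
P=\lambda_1\rho+Q,\qquad\lambda_1\ge0,\quad\deg Q\le m,\quad Q(0)=0,
\]
with $(\lambda_1,Q)\ne(0,0)$, such that $g_P\ge0$ on $[0,1]$ and $g_P=0$ on $\supp a$. Since $\deg\rho>m$, the polynomial $P'$ is not zero. So the coefficients $\alpha_nP'(\gamma_{a,n})$ of $g_P$ form $\ell$ blocks, with $1\le\ell<\infty$. Lemma~\ref{count} gives $\ind(a)\le\ell$. If $\ell\le m$, there is nothing left to prove.

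Let $\ell>m$, and let $\omega$ be the sign of the last block. Taking one moment from each block gives points $0<t_1<\dots<t_\ell\le x_0$ at which $P'$ alternates in sign, starting with $\omega$. Apply the mean value theorem $m$ times. We find $\ell-m$ increasing points of $(0,x_0)$ at which
\[
P^{(m+1)}=\lambda_1\rho^{(m+1)}
\]
is nonzero and alternates in sign, starting with $(-1)^m\omega$. Hence $\lambda_1>0$ and $\ell-m\le k+1$. This proves the bound.

If $\ind(a)=m+k+1$, then $\ell=\ind(a)$, and each of the $k+1$ intervals of constant sign of $\rho^{(m+1)}$ contains exactly one of these points. So $\rho^{(m+1)}$ has sign $(-1)^m\omega$ immediately to the right of $0$. By Lemma~\ref{count}, $1\in\supp a$ exactly when $\omega=-1$. \hfill$\square$

\subsection{Proof of \ref{main} and \ref{convex}}\label{pmain}
Let $e_1=1$ if the leftmost piece is convex, and $e_0=1$ if the rightmost piece is convex; otherwise set them to $0$. There are $r-1+e_0+e_1$ convex pieces. So the number $k$ of sign changes of $\rho''$ satisfies
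\begin{equation}\label{kr}
k+2=2r+e_0+e_1 .
\end{equation}
Let $a$ be a maximizer with $u$ support points in $(0,1)$, and let $\iota_0,\iota_1\in\{0,1\}$ indicate whether $0$ and $1$ belong to its support. An endpoint whose weight $p_i$ is set to zero must be listed among the points $y_1,\dots,y_r$. The form \eqref{form} therefore amounts to
\[
u':=u+\iota_0(1-e_0)+\iota_1(1-e_1)\le r .
\]
Use Theorem~\ref{index} with $m=1$. If $\ind(a)=k+2$, then $\iota_1=e_1$. Parity in \eqref{kr} gives $\iota_0=e_0$, so $u'=u=r$. If $\ind(a)\le k+1$, then
\begin{align*}
2u'&=\ind(a)+\iota_0(1-2e_0)+\iota_1(1-2e_1)\\
&\le k+1+(1-e_0)+(1-e_1)=2r+1,
\end{align*}
and again $u'\le r$. For minimizers, replace $\rho$ by $-\rho$.

If $\rho$ is convex on $[0,x_0]$, maximizers are thus carried by $\{0,1\}$ and minimizers are point masses. The constraint determines each of them, which proves the corollary. \hfill$\square$

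\subsection{Proof of \ref{sharp}}
Let $r,e_0,e_1,k$ describe the prescribed pattern as in \eqref{kr}, and put $I=k+2$. In this proof, all channels are required to satisfy $\Phi(a)=\phi_0$. Say that a channel has the \emph{right type} if it has exactly $r$ support points in $(0,1)$, and $\iota_0=e_0$, $\iota_1=e_1$. We need a polynomial with the prescribed pattern for which all minimizers of $F_\rho$ have the right type. For $k=0$, take $\rho=\pm X^2$.

\emph{Step 1: the pattern (concave, convex).} Put $c=1-\phi_0=C(x_0)<x_0$, and pick $\tau\in(c,x_0)$. Let $\rho=(X/\tau)^L-X^2$. Let $a'$ be a proper mixture of the BEC and the BSC with $\gamma_{a',1}<\tau$. As $L\to\infty$,
\[
F_\rho(\mathrm{BSC})\to\infty,\qquad F_\rho(\mathrm{BEC})\to-c^2,
\]
while $F_\rho(a')\to-\sum_n\alpha_n\gamma_{a',n}^2<-c^2$. So for large $L$, neither the BSC nor the BEC minimizes $F_\rho$. On $(0,\infty)$, $\rho''$ changes sign once, from negative to positive. By Corollary~\ref{convex} applied to $-\rho$, it must do so in $(0,x_0)$. By Theorem~\ref{main}, all minimizers of $F_\rho$ then have the right type.

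For the remaining patterns, $I\ge3$ and $r\ge1$. Put
\[
\sigma_j=(-1)^{e_1+I-j},\qquad 1\le j\le I.
\]
There is an index $j_*$ with $1<j_*<I$ and $\sigma_{j_*}=1$. This is clear for $I\ge4$. For $I=3$ it holds because Step~1 has disposed of the case $e_1=0$. We will build a piecewise linear function that confines minimizers near the BSC and selects a given channel there, and then approximate it by a polynomial.

\emph{Step 2: high moments.} We claim that there is an $N$ such that, for every $n\ge N$, the BSC $\delta_{x_0}$ is the only minimizer of $\gamma_{a,n}$. (Extremal moments at fixed entropy are studied in \cite{jaks}.) Put
\[
G_n(x)=x^n-x_0^n-\frac{nx_0^{n-1}}{C'(x_0)}\big(C(x)-C(x_0)\big).
\]
Then $G_n(x_0)=G_n'(x_0)=0$. For large $n$ we also have $G_n'(0)<0$, $G_n(1)>0$ and
\[
G_n''(x_0)=nx_0^{n-2}\Big(n-1-\frac{x_0C''(x_0)}{C'(x_0)}\Big)>0 .
\]
By Descartes' rule, $G_n'$ has at most one zero in $(0,1)$ besides $x_0$, and such a zero is simple. It cannot lie in $(0,x_0)$, since $G_n'$ is negative near both ends of that interval. So $G_n$ decreases to $0$ on $[0,x_0]$, then increases, and then possibly decreases to $G_n(1)>0$. Thus $G_n>0$ away from $x_0$. The claim follows from $\gamma_{a,n}-x_0^n=\int G_n\dd a$.

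\emph{Step 3: confinement.} Put $n_j=N+j-1$ for $1\le j\le I$. Let $J_1=\{1,\dots,n_1\}$, $J_I=\{n:n\ge n_I\}$, and $J_j=\{n_j\}$ for $1<j<I$. Put $\tau_0=1$ and $\tau_I=0$, and choose $\tau_j\in(x_0^{n_{j+1}},x_0^{n_j})$ for $1\le j<I$. The set
\[
\mathcal U=\{a:\ \gamma_{a,n_j}>\tau_j>\gamma_{a,n_{j+1}},\ 1\le j<I\}
\]
is an open neighborhood of the BSC. For $a\in\mathcal U$ and $n\in J_j$, we have $\gamma_{a,n}\in[\tau_j,\tau_{j-1}]$.

Write $n_*=n_{j_*}$. By Step~2 and compactness, we can choose $x_0^{n_*}<\theta<\theta'<\tau_{j_*-1}$ such that
\[
\mathcal W=\{a:\gamma_{a,n_*}\le\theta\}\subset\mathcal U .
\]
Let $S$ be $0$ on $[0,\theta]$, $1$ on $[\theta',1]$, and linear in between. For every $a$ and every $n<n_*$, Step~2 gives
\[
\gamma_{a,n}\ge\gamma_{a,n_*-1}\ge x_0^{n_*-1}>\theta'.
\]
Hence $F_S(a)\ge\sum_{n<n_*}\alpha_n$, with equality exactly on $\mathcal W$.

\emph{Step 4: selection.} Choose $a^*$ of the right type with $\gamma_{a^*,n_*}<\theta$. To obtain one, put very small masses at all but one of the required points, and adjust the position of the main mass, near $x_0$, to meet the constraint. Write $\gamma_n^*$ for the moments of $a^*$. Lemma~\ref{cert}, applied to $a^*$ and the sets $J_j$, gives a function $G$ whose coefficients $b_j$ have signs $\sigma_j$.

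Fix $0<\eta<\min_{j\ge1}|b_j|$. Let $R$ be a continuous piecewise linear function with the following slopes on $[\tau_j,\tau_{j-1}]$. For $j\in\{1,I\}$ the slope is $b_j$. For $1<j<I$ it is $b_j-\eta$ to the left of $\gamma^*_{n_j}$ and $b_j+\eta$ to the right. For $a\in\mathcal U$,
\[
F_R(a)-F_R(a^*)=\int G\dd a+\eta\sum_{j=2}^{I-1}\alpha_{n_j}\big|\gamma_{a,n_j}-\gamma^*_{n_j}\big| .
\]
This is nonnegative. If it vanishes, then $a$ is carried by $\supp a^*$, which has $I-r\le I-1$ points. Moreover $a$ and $a^*$ then give the same integrals to $1,x^{n_2},\dots,x^{n_{I-1}}$. By Descartes' rule, a nontrivial combination of these $I-1$ functions has at most $I-2$ distinct zeros in $[0,1]$. They therefore interpolate arbitrary data on $\supp a^*$, and $a=a^*$. So $a^*$ is the only minimizer of $F_R$ on $\mathcal W$.

For $\beta>0$, let $a_\beta$ be any minimizer of $F_{S+\beta R}$. Comparison with $a^*$ gives $F_R(a_\beta)\le F_R(a^*)$ and $F_S(a_\beta)\le F_S(a^*)+O(\beta)$. Every limit point as $\beta\to0$ thus lies in $\mathcal W$ and equals $a^*$.

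Take disjoint small neighborhoods, open in $[0,1]$, of the support points of $a^*$. Choose them so that each contains no endpoint of $[0,1]$ other than, possibly, its own support point. Let $\mathcal V$ be the open set of channels that give positive mass to all of them. Every channel in $\mathcal V$ has index at least $I$, and has the right type if its index is $I$. Fix $\beta$ so small that, for $f=S+\beta R$, all minimizers of $F_f$ lie in $\mathcal V$. The complement of $\mathcal V$ is compact and $|F_f-F_{\tilde f}|\le\|f-\tilde f\|_\infty$. So the same is true for every continuous $\tilde f$ uniformly close enough to $f$.

\emph{Step 5: passing to a polynomial.} All slopes of $f$ on $[\tau_j,\tau_{j-1}]$ have sign $\sigma_j$, and the slope is constant there for $j\in\{1,I\}$. For $1<j<I$, read the jumps of the slope from $\tau_j$ to $\tau_{j-1}$, both included. Their signs are
\[
\begin{array}{ll}
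-,+,+ &\text{if }\sigma_j=-1,\\
+,+,- &\text{if }\sigma_j=1,\ j\ne j_*,\\
+,+,+,-,- &\text{if }j=j_*,
\end{array}
\]
where the last line uses $\gamma^*_{n_*}<\theta<\theta'$. The whole sequence of jumps therefore has $I-2=k$ sign changes.

The Bernstein polynomials $f_L$ of $f$ converge to $f$ uniformly, and
\[
f_L''(t)=L(L-1)\sum_{i=0}^{L-2}\Delta_i\binom{L-2}{i}t^i(1-t)^{L-2-i},
\]
where $\Delta_i=f(\frac{i+2}L)-2f(\frac{i+1}L)+f(\frac iL)$. For large $L$, each interval $(\frac iL,\frac{i+2}L)$ contains at most one jump of the slope. Then $\Delta_i$ has the sign of that jump, and is zero if there is none. Descartes' rule in the variable $t/(1-t)$ shows that $f_L''$, which is not identically zero, has at most $k$ zeros in $(0,1)$.

Take $\rho=f_L-f_L(0)$ with $L$ large. All minimizers of $F_\rho$ lie in $\mathcal V$, so they have index at least $k+2$. By Theorem~\ref{index}, $\rho''$ has exactly $k$ sign changes on $(0,x_0)$ and the minimizers have index exactly $k+2$. Hence they have the right type. By the equality case of the same theorem, the leftmost piece of $\rho$ is convex exactly when $e_1=1$. So $\rho$ has the prescribed pattern. \hfill$\square$

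\subsection{Proof of \ref{range}}
For distinct channels $a,a'$ and $t\in(0,1)$, put
\[
D(t)=\sum_n\alpha_n\big(\mathbf 1\{\gamma_{a',n}>t\}-\mathbf 1\{\gamma_{a,n}>t\}\big).
\]
This function is right-continuous. Since the moments are monotone, it is nonzero at any $t$ strictly between $\gamma_{a,n}$ and $\gamma_{a',n}$ for some $n$. So it does not vanish identically. By \eqref{expand}, for every integer $d\ge1$,
\begin{equation}\label{layer}
d\int_0^1t^{d-1}D(t)\dd t=\Phi(a^{\boxtimes d})-\Phi(a'^{\boxtimes d}).
\end{equation}

\begin{lem}\label{cross}
If $\ind(a)=I<\infty$, then $D$ changes sign at most $I-1$ times. If it does so exactly $I-1$ times, its first sign from the left is $\sigma(a)$.
\end{lem}
\begin{proof}
It suffices to rule out points $t_1>\dots>t_I$ with $\sigma(a)(-1)^{I-j}D(t_j)<0$ for all $j$. Suppose they exist. If $D(t_j)>0$, choose $n_j$ with $\gamma_{a,n_j}\le t_j<\gamma_{a',n_j}$. If $D(t_j)<0$, do the same with $a$ and $a'$ exchanged.

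When $D(t_j)>0>D(t_{j+1})$ we have
\[
\gamma_{a',n_{j+1}}\le t_{j+1}<t_j<\gamma_{a',n_j},
\]
so $n_j<n_{j+1}$. The other case is symmetric. Lemma~\ref{cert} with $J_j=\{n_j\}$ now gives
\[
0\le\int G\dd a'-\int G\dd a=\sum_{j=1}^Ib_j\alpha_{n_j}(\gamma_{a',n_j}-\gamma_{a,n_j}).
\]
Every term of the last sum is negative, a contradiction.
\end{proof}

\emph{Uniqueness and extremality.} Let $a\ne a'$ belong to $\M$, with $\ind(a)<\infty$, and let $D$ change sign $q$ times. By right-continuity there are points $0<z_1<\dots<z_q<1$ that divide $(0,1)$ into open intervals on which $D$ is alternately nonnegative and nonpositive.

Any $q+1$ distinct monomials have a nontrivial combination $\pi$ that vanishes at the $z_i$. By Descartes' rule its coefficients are nonzero and alternate in sign, and the $z_i$ are simple and are its only positive zeros. Give the lowest coefficient the first sign of $D$. Then $\pi D\ge0$ and
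\begin{equation}\label{pos}
\int_0^1\pi(t)D(t)\dd t>0 .
\end{equation}
By \eqref{layer}, $D$ is orthogonal to the $m$ monomials $t^{d_j-1}$, so \eqref{pos} forces $q\ge m$. Lemma~\ref{cross} gives $\ind(a)\ge m+1$. This proves (i).

If $\ind(a)=m+1$, then $q=m$ and the first sign of $D$ is $\sigma(a)$. Build $\pi$ from the monomials $t^{d_j-1}$ and $t^{d-1}$. The coefficient of $t^{d-1}$ has sign $\sigma(a)(-1)^s$. By \eqref{layer} and \eqref{pos},
\begin{equation}\label{strict}
\sigma(a)(-1)^s\big(\Phi(a^{\boxtimes d})-\Phi(a'^{\boxtimes d})\big)>0
\end{equation}
for every other $a'\in\M$. In particular, $\M$ contains at most one channel of index $m+1$ for each value of $\sigma$.

\emph{Existence.} We first show that if $\ind(a)>M$ and $\Psi$ consists of $M$ distinct functionals $F_{X^i}$, $i\ge1$, then $0$ is interior to $K$. If not, a supporting hyperplane gives a nonzero combination $P$ of these $M$ monomials with $g_P\ge0$. The polynomial $P'$ has at most $M-1$ positive zeros. The moments of $a$ are positive and monotone, and they are distinct if $M\ge2$. So the coefficients $\alpha_nP'(\gamma_{a,n})$ are not all zero and form at most $M$ blocks. This contradicts Lemma~\ref{count}. Consequently Lemma~\ref{mult}(i) applies at $a$ with $v=0$.

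Suppose now that all channels in $\M$ have index greater than $m$. Let $V$ be the compact set of values of $\Phi(a^{\boxtimes d})$ on $\M$. Taking $M=m$ above shows that $\M$ contains a channel of full support. Taking $M=m+1$ shows that every channel in $\M$ of index greater than $m+1$ gives an interior point of $V$. Hence $V$ has nonempty interior, and its two extremes are attained by distinct channels of index $m+1$. By \eqref{strict}, these are $a_+$ and $a_-$, in the stated roles.

All other channels of $\M$ have larger index. So $V\cap(\min V,\max V)$ is nonempty, open, and closed in $(\min V,\max V)$. It is therefore the whole interval, and (ii) is proved.

In (iii) we have $0<\psi_1<1$, since otherwise $\M$ would be $\{\delta_0\}$ or $\{\delta_1\}$. Theorem~\ref{index} with $k=0$ shows that a maximizer has index at most $m+1$, hence exactly $m+1$, and has mass at $1$. So it is $a_+$. The same argument for $-\rho$ identifies the minimizer as $a_-$. \hfill$\square$

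\section{Another constraint}
The second proposition of \cite{bocz} fixes $E(a)=\epsilon$ and assumes that $\rho$ increases on $[0,1-2\epsilon]$. The BSC is then a maximizer of $\Phi(\rho(a))$ and the BEC is a minimizer. Here too the assumption on $\rho$ can be removed.

\begin{prop}\label{error}
Let $0<\epsilon<\frac12$ and $\rho\ne0$. Cut $[0,1-2\epsilon]$ into pieces at the interior sign changes of $\rho'$. Under the constraint $E(a)=\epsilon$, the conclusions of Theorem~\ref{main} hold with ``increasing'' in place of ``concave'' and ``decreasing'' in place of ``convex''.
\end{prop}
\begin{proof}
Let there be $k+1$ pieces, and let $a$ be a maximizer. By the count in Section~\ref{pmain}, it is enough to show two things: $\ind(a)\le k+2$, and in case of equality, $1\in\supp a$ exactly when the leftmost piece is decreasing.

If $a$ is a BEC, only $k=0$ needs attention. All moments of BSC$(\epsilon)$ are strictly smaller than those of $a$, so $\rho$ cannot be increasing.

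Otherwise the moments of $a$ are strictly decreasing and lie in $(0,1-2\epsilon)$. Apply Lemma~\ref{mult}(ii) to $(F_\rho,1-2E)$ and put $y=\sqrt x$, which does not change the index. We obtain a nonnegative function
\[
b_0+\lambda_2y+\lambda_1\sum_{n\ge1}\alpha_n\rho'(\gamma_{a,n})y^{2n}
\]
that vanishes on the support, with $\lambda\ne0$ and $\lambda_1\ge0$. Its nonconstant coefficients form between $1$ and $k+2$ blocks. If there are $k+2$, then $\lambda_1>0$ and the last block has the sign of $\rho'$ on the leftmost piece. Lemma~\ref{count} gives both statements.
\end{proof}

\section{An application: the area functional}
We optimize \eqref{area} over all channels of entropy $h\in(0,1)$. As in the numerical claim of \cite{bocz}, no fixed point condition is imposed. Let $d=d_r>d_l\ge3$, and put
\[
\kappa=\frac1d\Big(d-1-\frac1{d_l-1}\Big),\qquad\rho=X^{d-1}-\kappa X^d .
\]
Then $\mathcal A(a)=-h+(d_l-1)H(\rho(a))$. Since $\rho''=(d-1)X^{d-3}(d-2-\kappa dX)$, the polynomial $\rho$ is convex on $[0,t^*]$ and concave on $[t^*,1]$, where
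\[
t^*=\frac{d-2}{\kappa d}<1 .
\]
Put $h^*=h_2\big((1-\sqrt{t^*})/2\big)$.

\begin{prop}\label{app}
Among channels of entropy $h$, the following hold.
\begin{itemize}
\item[(i)] For every $h$, each minimizer of $\mathcal A$ has the form $p\delta_x+(1-p)\delta_0$, and each maximizer has the form $p\delta_x+(1-p)\delta_1$, with $p,x\in[0,1]$.
\item[(ii)] If $h\ge h^*$, the BEC is the only maximizer and the BSC is the only minimizer. In that range,
\[
\min\mathcal A=\frac{d_l}{d_r}-h-(d_l-1)\sum_{n\ge1}\alpha_n\rho(x_0^n).
\]
\item[(iii)] If $h<1-t^*$, the BEC is not a maximizer.
\item[(iv)] If $\big(\frac d{d-1}\big)^{(d_l-1)(d-1)}>d$, then for all sufficiently small $h$ the BEC is the only \emph{minimizer}.
\end{itemize}
\end{prop}
\begin{proof}
The condition $h\ge h^*$ means $x_0\le t^*$. So (ii) follows from Corollary~\ref{convex}, from \eqref{expand}, and from $(d_l-1)\rho(1)=d_l/d_r$. It implies (i) for these $h$. For $h<h^*$ the pattern is (convex, concave), and (i) is Theorem~\ref{main}.

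Put $c=1-h$. In (iii) we have $c>t^*$. Mix the BEC with a small amount of the BSC of the same entropy. The moments of the mixture lie in $(t^*,1)$, are not constant, and have $\alpha$-weighted mean $c$. By strict concavity, the mixture has a smaller $F_\rho$ than the BEC, hence a larger $\mathcal A$.

For (iv), let $a=p\delta_x+(1-p)\delta_0$ be a minimizer. The constraint reads $pC(x)=c$, so $x\ge x_0$. With $T_i=C(x^i)/C(x)^i-1$ we have
\begin{equation}\label{diff}
F_\rho(a)-F_\rho(\mathrm{BEC})=c^{d-1}\big(T_{d-1}-\kappa c\,T_d\big).
\end{equation}
Suppose that $x=(1-2\epsilon)^2<1$. Since $x\ge x_0$, we have $\epsilon\to0$ as $h\to0$, uniformly over minimizers. From $h_2(\epsilon)=\epsilon\log_2(e/\epsilon)+O(\epsilon^2)$ we get
\begin{align*}
C(x^i)&=1-i\epsilon\log_2\frac{e}{i\epsilon}+o(\epsilon),\\
C(x)^i&=1-i\epsilon\log_2\frac e\epsilon+o(\epsilon).
\end{align*}
Hence $T_i=\epsilon\, i\log_2i+o(\epsilon)$, and \eqref{diff} equals
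\[
c^{d-1}\epsilon\,\big((d-1)\log_2(d-1)-\kappa d\log_2d+o(1)\big).
\]
The hypothesis of (iv) says exactly that the constant in the bracket is negative. So for small $h$ we would have $\mathcal A(a)>\mathcal A(\mathrm{BEC})$, which is impossible for a minimizer. Therefore $x=1$ and $a$ is the BEC.
\end{proof}

\begin{disc}
For the degrees $(3,6)$ we have $t^*=8/9$ and $h^*\approx0.187$. For $(5,10)$ we have $t^*=32/35$ and $h^*\approx0.152$. The claim of \cite{bocz} is thus true for $h\ge h^*$. This range includes the entropies near $d_l/d_r=\frac12$, which are the ones relevant to the area threshold.

The claim is not true for all $h$. Its statement about the maximizer fails for $h<1/9$ and $h<3/35$ respectively. Its statement about the minimizer fails for all small $h$, because $(6/5)^{10}>6$ and $(10/9)^{36}>10$. Below $h^*$, part (i) reduces each extreme to a search over one parameter. We have not located the exact entropies at which the optimizers change.
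\end{disc}

\end{document}
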